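# Recovering Direct Interactions and Latent Traits in Polytomous Item Response Models with an Unknown Bounded Trait Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Answers to a questionnaire can be dependent because they reflect common latent traits, or because some items interact directly. Nussbaum and Giesen separated these effects for conditionally Gaussian traits under an irrepresentability condition. For $d$ items with evenly spread loadings, their guarantee needs order $d^3\log d$ respondents. Here, we leave the trait distribution unspecified and assume bounded conditional log-odds, bounded degree, and incoherent loadings. Let $s$ be the size of the weakest direct interaction and $\sigma$ the smallest non-zero eigenvalue of the covariance of the latent effects. We recover the interaction graph and the number of traits in polynomial time from order $(1+s^{-2}+d/\sigma+d/\sigma^2)\log d$ respondents. This holds for every bounded trait distribution if $s\ge C/d$ and $\sigma\ge C$. If the standardized traits have bounded moments of even order $p\ge4$, it holds for $s\ge Cd^{-p/2}$ and $\sigma\ge Cd^{-1/2}$. The sample size is optimal up to a factor of order $\log d$ in the first setting, and for bounded $\sigma$ in the second.

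## 1 Introduction

Item response theory (IRT) infers latent traits from answers to test items. In a polytomous test, item $i\in[d]$ has an outcome $X_i\in\{0,\dots,m_i\}$. We encode an answer vector $x$ by the indicators $\bar x\in\{0,1\}^m$ of its non-zero outcomes, where $m=\sum_i m_i$. [Nussbaum and Giesen, 2020] study the conditional Gaussian model

$$p(x,z)\propto\exp\{\tfrac12\bar x^\top S^\star\bar x+z^\top R\bar x-\tfrac12z^\top z\}. \tag{1}$$

Its observed marginal has the interaction matrix $S^\star+L^\star$, with a group-sparse direct part $S^\star$ and a low-rank indirect part $L^\star=R^\top R$.

In Model (1), the item parameters dictate the distribution of the traits $Z$. However, this distribution describes the tested population, which may be skewed or contain small subpopulations. Hence, we keep only the conditional law of the answers,

$$P(X=x\mid H)\propto\exp\{\tfrac12\bar x^\top S\bar x+H^\top\bar x\},\qquad H=h_0+R^\top Z, \tag{2}$$

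and let the distribution of $Z$ be unknown. We call $H\in\mathbb R^m$ the *field*. The symmetric matrix $S$ consists of groups $S_{ij}\in\mathbb R^{m_i\times m_j}$. Main effects are part of $h_0$, so $S_{ii}=0$. The *graph* of $S$ joins $i$ and $j$ if $S_{ij}\neq0$.

The indirect interactions are summarized by $K=\operatorname{Cov}(H)$. Its rank $r$ is the number of traits, and its range is the space of loadings. We write $\sigma$ for its smallest non-zero eigenvalue and $s$ for the smallest Frobenius norm of a non-zero group of $S$, with $\min\emptyset=\infty$. A trait that shifts the log-odds of every item by a constant has an eigenvalue of order $d$.

Our goal is to estimate $S$ and $K$, including the graph and the rank, from $n$ independent answer vectors. In general, the marginal of Model (2) is not a pairwise model, so there is no interaction matrix to decompose.

## 2 Contributions and Related Work

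[Chandrasekaran *et al.*, 2012] proved consistency of sparse + low-rank estimation for Gaussian variables. Binary items were treated by [Chen *et al.*, 2016] for fixed $d$ and by [Nussbaum and Giesen, 2019] for growing $d$. The result that we improve is the polytomous Theorem 1 of [Nussbaum and Giesen, 2020], together with its Corollary 1. It assumes Model (1) and irrepresentability, and its estimator evaluates the partition function. If the squared coherence of $L^\star$ is of order $1/d$, it requires $n$ of order at least $d^3\log d\cdot\max\{1,\sigma_{\min}^{-2}\}$, where $\sigma_{\min}$ is the smallest non-zero eigenvalue of $L^\star$.

Under the boundedness, degree, and incoherence conditions of Section 3, we dispense with the Gaussian assumption, irrepresentability, and the partition function. If $s$ is of order one, we need $O(\log d)$ respondents for $\sigma$ of order $d$. With an additional fourth-moment bound, $O(d\log d)$ respondents suffice for any fixed $\sigma>0$. Weak and strong traits may occur together, and no decay of correlations is assumed.

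Models of the form (2) were proposed by [Taeb *et al.*, 2020], together with a nuclear-norm regularized conditional likelihood. Our pilot estimator is a variant of theirs. [Shah *et al.*, 2022] bound parameter errors for pairwise models with respondent-specific fields in terms of metric entropy. For $S=0$, [Chen and Li, 2022] select the number of traits when, in our notation and up to logarithms, $\sigma\gg1+d/n$. [Ouyang *et al.*, 2026] combine a known number of strong traits with sparse effects of observed covariates. To our knowledge, joint recovery of the graph and the rank in Model (2) at the rates below is new.

Our proofs adapt several established ideas:

- We use pseudo-likelihoods [Besag, 1975] and the nuclear-norm argument of [Negahban and Wainwright, 2011].
- The first edge estimator combines doubly robust odds-ratio estimation [Tchetgen Tchetgen *et al.*, 2010] with the weights of interaction screening [Vuffray *et al.*, 2016].
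- The refined estimator uses items as proxies [Miao *et al.*, 2018] and Dantzig-type constraints [Candès and Tao, 2007]. Higher-order removal of incidental-parameter bias is also studied by [Bonhomme *et al.*, 2024].
- Weak traits are found from working responses [Nelder and Wedderburn, 1972], with a covariance correction in the spirit of [Liu *et al.*, 2018].

## 3 Identifiability of the Model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\infty,2}$ for the largest Frobenius norm of a group. A set of items used as a subscript selects the coordinates of these items. The coherence $\operatorname{coh}(K)$ is the largest row norm of an orthonormal basis $V\in\mathbb R^{m\times r}$ of the range of $K$.

**Assumption 1.** *There are known $\eta,B,\Delta,\mu\ge1$ such that $m_i\le\eta$ for all $i$, and*

1. *$\|H\|_\infty+\max_a\sum_b|S_{ab}|\le B$ almost surely, where $a,b$ range over coordinates,*
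2. *the graph of $S$ has maximum degree at most $\Delta$,*
3. *$\operatorname{coh}(K)^2\le\mu/d$.*

For very weak signals, we also limit the tails of the standardized traits.

**Assumption 2.** *For a known even $p\ge4$ and a known $\kappa\ge1$, all $u\in\mathbb R^m$ satisfy*
$$\|u^\top(H-\mathbb EH)\|_{L^p}\le\kappa\,(u^\top Ku)^{1/2}.$$

Throughout, $C$ denotes a quantity bounded by a fixed power of $\max\{\eta,\Delta,\mu,e^B\}$, and $c$ denotes the reciprocal of such a quantity. Under Assumption 2, the maximum includes $\kappa$ and the power may depend on $p$. In hypotheses, $C$ is sufficiently large. Both $x\lesssim y$ and $x=O(y)$ mean $|x|\le Cy$.

Incoherence makes the test redundant: the field of any item is determined by the fields of the others.

**Lemma 1.** *Under Assumption 1, $r\le\eta\mu$. If $D$ omits at most $d/(2\eta\mu)$ items, then every coordinate satisfies $H_a=\gamma_a+v_a^\top H_D$ almost surely, where $|v_a|^2\le2\mu/d$ and $|\gamma_a|+\|v_a\|_1\lesssim1$.*

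*Proof.* We have $r=\|V\|_F^2\le m\mu/d$. The omitted rows of $V$ have total squared norm at most $1/2$, so $V_D^\top V_D\succeq I/2$. Since $H-\mathbb EH$ lies in the range of $V$, we can take $v_a=V_D(V_D^\top V_D)^{-1}V_a^\top$ and $\gamma_a=\mathbb EH_a-v_a^\top\mathbb EH_D$. Finally, $\|v_a\|_1\le\sqrt m\,|v_a|$. ∎

Nevertheless, a test of fixed length cannot reveal arbitrarily weak interactions.

**Lemma 2.** *For every $d\ge2$, there are two binary models with different graphs and the same distribution of $X$. Both satisfy Assumptions 1 and 2 with $B=2$, $\Delta=1$, $\mu=4$, $\kappa=3$, and any $p$.*

*Proof.* Choose $v\in[1/2,1]^d$ with distinct subset sums, and let $H=Zv$ with $Z\in[-1,1]$. For $S=0$, let $P_z$ be the law of $X$ given $Z=z$. The $2^d$ functions $z\mapsto P_z(x)\propto e^{zv^\top x}$ are linearly independent. Thus, the convex hull of the $P_z$ has an interior point $Q$ relative to the probability simplex.

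Put $\bar P=(P_1+P_{-1})/2$ and choose the law of $Z$ that produces $(Q+\bar P)/2$. Adding one sufficiently weak edge gives a law $P'$ for which $2P'-\bar P$ is still in the hull. Hence, $P'$ also arises with $S=0$. Both trait laws put mass at least $1/4$ on each of $\pm1$. Their variances are therefore at least $1/2$, so $\kappa=3$ suffices. ∎

Consequently, any uniform error bound for Model (2) must contain a term that does not vanish as $n\to\infty$.

## 4 Consistency Analysis

We consider *algebraic* consistency, meaning recovery of the graph and the rank, and *parametric* consistency, meaning small errors. The eigenvalues of $K$ can have very different orders, so we measure its error direction by direction. An estimate $\hat K$ has *accuracy* $\varphi$ if

$$|u^\top(\hat K-K)u|\lesssim\varphi\,(1+\varphi+\|u\|_K)\quad\text{for all unit vectors }u, \tag{3}$$

where $\|u\|_K=(u^\top Ku)^{1/2}$. Let $t=\sqrt{\log d/n}$.

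**Theorem 1.** *Suppose that Assumption 1 holds, $d\ge C$, and $n\ge C\log d$. A randomized polynomial-time algorithm returns $\hat S$ and $\hat K\succeq0$ such that, with probability at least $1-1/d$:*

*(a) $\|\hat S-S\|_{\infty,2}\lesssim t+1/d$. The graph of $\hat S$ is contained in that of $S$, with equality if $s\ge C(t+1/d)$.*

*(b) $\hat K$ has accuracy $\varphi=\sqrt d\,t+1$. Its rank is at most $r$, with equality if $\sigma\ge C\varphi(1+\varphi)$.*

The terms that do not decrease with $n$ arise because each respondent's field is estimated from only $d$ answers. A moment bound allows us to reduce them.

**Theorem 2.** *Suppose in addition that Assumption 2 holds. A randomized algorithm, polynomial-time for fixed $p$, returns $\tilde S$, $\tilde K$, and $\hat K\succeq0$ such that, with probability at least $1-1/d$:*

*(a) $\|\tilde S-S\|_{\infty,2}+\|\tilde K-K\|_{\infty,2}\lesssim t+d^{-p/2}$. The graph of $\tilde S$ is contained in that of $S$, with equality if $s\ge C(t+d^{-p/2})$.*

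*(b) If $s\ge C(t+d^{-p/2})$, then $\hat K$ has accuracy $\varphi=\sqrt d\,t+d^{-1/2}$. Its rank is at most $r$, with equality if $\sigma\ge C\varphi(1+\varphi)$.*

Solving the signal conditions for $n$ gives the sample size.

**Corollary 1.** *Let Assumption 1 hold and $d\ge C$. Suppose that either (i) $s\ge C/d$ and $\sigma\ge C$, or (ii) Assumption 2 holds, $s\ge Cd^{-p/2}$, and $\sigma\ge Cd^{-1/2}$. Then the graph and the rank are recovered with probability at least $1-1/d$ if*
$$n\ge C\Big(1+\frac1{s^2}+\frac d\sigma+\frac d{\sigma^2}\Big)\log d.$$

Theorem 2(a) also gives $\|\tilde K-K\|\lesssim d(t+d^{-p/2})$. Thresholding the eigenvalues of $\tilde K$ thus extends case (ii) to $\sigma\ge Cd^{1-p/2}$, with $d^2/\sigma^2$ in place of $d/\sigma^2$.

Next, we show that all three signal terms are needed.

**Theorem 3.** *Let $d\ge16$, $0<s_0\le1$, and $0<\sigma_0\le d/4$. Consider the binary models that satisfy Assumption 1 with $B=\Delta=\mu=1$ and have $s\ge s_0$ and $\sigma\ge\sigma_0$. If an estimator recovers the graph and the rank with probability at least $2/3$ in each of them, then*
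$$n\ge c_0\max\{s_0^{-2}\log d,\ d/\sigma_0,\ d/\sigma_0^2\}$$
*for an absolute constant $c_0>0$. The first and third bounds persist under Assumption 2 with $\kappa=1$.*

Hence, Corollary 1 is optimal up to a factor $C\log d$ in case (i), and in case (ii) when $\sigma\lesssim1$. Finally, we return to the conditional Gaussian model.

**Corollary 2.** *In Model (1), suppose that all rows of $S^\star$ and $L^\star$ have $\ell_1$-norm at most $B/4$, that $m_i\le\eta$, that the degree is at most $\Delta$, and that $\operatorname{coh}(L^\star)^2\le\mu/d$. Then Theorem 1 holds with $S$ the off-diagonal groups of $S^\star$ and with*
$$K=L^\star+L^\star\operatorname{Cov}(\bar X)L^\star.$$
*This matrix has the same range as $L^\star$, and $\sigma\ge\sigma_{\min}$. Under Assumption 2, Theorem 2 holds as well. If moreover $s\ge C(t+d^{-p/2})$ and $n\ge Cd\log d$, a polynomial-time estimator satisfies $\|\hat L-L^\star\|\lesssim\sqrt d\,t+d^{-1/2}$ with probability at least $1-1/d$.*

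For comparison, the bound of [Nussbaum and Giesen, 2020] on this error is of order $dt$, and it applies only from $n$ of order $d^3\log d$ on. Our results do not formally contain theirs. We analyze a different estimator under explicit boundedness and moment conditions, and for $n\gg d^3\log d$ their bound for $L^\star$ is the smaller one.

## 5 Estimators and Proofs

### 5.1 Preliminaries

Put
$$\tau=t+d^{-1/2},\qquad\delta=t+d^{-1},\qquad\varepsilon=\sqrt d\,\delta.$$
Then $t\le\delta\le\tau$, $\tau^2\lesssim\delta$, and $\sqrt\delta\le\varepsilon\le\sqrt d\,\tau$.

We split the sample into six batches and let $n$ denote their common even size, which only changes constants. Each step conditions on the earlier batches and on their guarantees. We write $\hat{\mathbb E}$ for the average over the current batch. Bold letters denote matrices with one row per respondent.

"With high probability" (w.h.p.) means a failure probability below any prescribed inverse power of $d$. This permits union bounds over the polynomially many events below. Tuning constants are chosen sufficiently large in order of appearance. It suffices to solve the convex minimizations up to additive error one, which takes polynomial time. *Clipping* means coordinatewise projection onto $[-B,B]$.

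**Loss.** For $\theta\in\mathbb R^{m_i}$, set $\theta_0=0$, $\pi_\alpha(\theta)=e^{\theta_\alpha}/\sum_{\beta=0}^{m_i}e^{\theta_\beta}$, and $\pi=(\pi_1,\dots,\pi_{m_i})$. Given $H$ and the other answers, $X_i$ has the log-odds $\theta_i=H_i+(S\bar X)_i\in[-B,B]^{m_i}$. We use the convex loss
$$\ell(\theta;x)=-\log\pi_x(\theta)+\operatorname{dist}(\theta,[-B,B]^{m_i})^2.$$
For $\theta^*\in[-B,B]^{m_i}$ and every $\theta$,

$$c|\theta-\theta^*|^2\le\ell(\theta;x)-\ell(\theta^*;x)+(\theta-\theta^*)^\top(\bar x-\pi(\theta^*))\le2|\theta-\theta^*|^2. \tag{4}$$

Indeed, the Hessian of $-\log\pi_x$ is at most $I$. Its inverse is $\operatorname{diag}(1/\pi_\alpha)+\mathbf 1\mathbf 1^\top/\pi_0$, so the Hessian is at least $cI$ on $[-2B,2B]^{m_i}$. Outside this larger box, $|\theta-\theta^*|$ is at most $1+2\sqrt\eta$ times the distance that appears in $\ell$.

**Residuals.** Define
$$g(\theta;x)_\alpha=\frac{\mathbf 1[x=\alpha]}{\pi_\alpha(\theta)}-\frac{\mathbf 1[x=0]}{\pi_0(\theta)},\qquad e_i=\bar X_i-\pi(\theta_i),\qquad\xi_i=g(\theta_i;X_i).$$
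Both residuals are bounded by $C$ and centered given $H$ and the other answers. On an independent set $T$ of the graph, they are independent across items given $(H,X_{T^c})$. The graph splits into $\Delta+1$ independent sets. Hoeffding's inequality on each of them gives, for fixed $p\ge2$,

$$\|u^\top e\|_{L^p}+\|u^\top\xi\|_{L^p}\lesssim|u|. \tag{5}$$

**Covariances.** We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. It states that independent centered $m\times m$ matrices $M_k$ with $\|M_k\|\le b$ and $\|\sum\mathbb EM_kM_k^\top\|,\|\sum\mathbb EM_k^\top M_k\|\le v$ satisfy
$$P\big(\|\textstyle\sum M_k\|\ge x\big)\le2m\exp\{-x^2/(2v+2bx/3)\}.$$
Hence, if random vectors satisfy $|A||A'|\le b$ and $\|\mathbb E|A'|^2AA^\top\|,\|\mathbb E|A|^2A'A'^\top\|\lesssim d$, then w.h.p.

$$\|(\hat{\mathbb E}-\mathbb E)AA'^\top\|\lesssim\sqrt d\,t+bt^2. \tag{6}$$

We estimate covariances without bias by
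$$\widehat{\operatorname{Cov}}(A,A')=\frac1n\sum_{k\le n/2}(A^{(2k)}-A^{(2k-1)})(A'^{(2k)}-A'^{(2k-1)})^\top.$$

**Lemma 3.** *Let $A,A'\in\mathbb R^m$ be functions of $(H,X)$ with norms $O(\sqrt d)$. The following hold w.h.p.*

*(i) If both have covariance of norm $O(1)$, then $\|\widehat{\operatorname{Cov}}(A,A')-\operatorname{Cov}(A,A')\|\lesssim\varepsilon+\varepsilon^2$.*

*(ii) For all unit $u$, $|u^\top(\widehat{\operatorname{Cov}}(H,A)-\operatorname{Cov}(H,A))u|\lesssim\varepsilon(\|u\|_K+\varepsilon)$.*

*Proof.* Apply (6) to the paired differences. In (i), $b\lesssim d$. In (ii), replace $H$ by $(K+\varepsilon^2I)^{-1/2}H$. Its differences have norm $O(\sqrt d/\varepsilon)$ and mean squared norm at most $2r$. So the variance condition holds, $b\lesssim d/\varepsilon$, and the right side of (6) is $O(\varepsilon)$. Multiply by $|(K+\varepsilon^2I)^{1/2}u|\le\|u\|_K+\varepsilon$. ∎

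### 5.2 Two Convex Programs

The first program is a *pilot* fit that ignores a set $T$ of at most two items. Let $D=T^c$. Suppose that we know a symmetric $S^0$ whose columns are within $\ell_1$-distance $\rho\lesssim1$ of those of $S$. With $\lambda=C\sqrt{nd}\,\tau$, solve

$$\min_{M,\Gamma}\ \sum_{k=1}^n\sum_{l\in D}\ell(\Theta_{kl};X_l^{(k)})+\lambda\|M\|_*,\qquad\Theta=M+\bar{\mathbf X}_D\Gamma. \tag{7}$$

Here, $\Gamma$ has zero diagonal groups, and its columns are within $\ell_1$-distance $\rho$ of those of $S^0_{DD}$. The true log-odds $\Theta^*$ correspond to $\Gamma^*=S_{DD}$ and $M^*=\mathbf H_D+\bar{\mathbf X}_TS_{TD}$.

**Lemma 4.** *W.h.p., $\|\hat\Theta-\Theta^*\|_F^2\lesssim nd(\tau^2+\rho\tau)$. Moreover, $\|\hat M-M^*\|_F\le\|\hat\Theta-\Theta^*\|_F+2\rho\sqrt{nm}$.*

*Proof.* The second claim follows from the constraint on $\Gamma$. By (5) and (6), $\|\mathbf e\|^2\lesssim n(1+dt^2)$, so $\|\mathbf e\|\le\lambda$. By Hoeffding's inequality, the entries of $\bar{\mathbf X}^\top\mathbf e$ outside the diagonal groups are $O(nt)$. Put $N=\hat M-M^*$. Optimality and (4) give
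$$c\|\hat\Theta-\Theta^*\|_F^2\le\lambda(\|N\|_*+\|M^*\|_*-\|\hat M\|_*)+Cnd\rho t.$$
Let $N''$ be $N$ projected on both sides onto the orthogonal complements of the column and row spaces of $M^*$, and let $N'=N-N''$. Then $\|M^*+N''\|_*=\|M^*\|_*+\|N''\|_*$, so the parenthesis is at most $2\|N'\|_*$. Since $\operatorname{rank}N'\le2(r+1+2\eta)$, this is $O(\|N\|_F)$. Insert the second claim and solve the resulting quadratic inequality. ∎

The second program is a regression for one item.

**Lemma 5.** *Let $(f_k,o_k,\nu_k,\omega_k,x_k)$, $k\le n$, be independent. Suppose that the features $f_k$ have at most $2m+1$ entries, $\|f_k\|_\infty+\|o_k\|_\infty\lesssim1$, $\nu_k\in[-B,B]^{m_i}$, and $\omega_k\in\{0,1\}$. Given $(f_k,o_k,\nu_k)$, let $\omega_k=1$ have probability at least $c$, and let $x_k$ have log-odds $\nu_k$ on this event. Let $\hat W$ minimize $\sum_k\omega_k\ell(Wf_k+o_k;x_k)$ over a compact convex set of matrices whose rows have $\ell_1$-norm $O(1)$. Then w.h.p.*
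$$\mathcal R(\hat W)\lesssim\min_W\mathcal R(W)+t,\qquad\text{where }\ \mathcal R(W)=\frac1n\sum_k\mathbb E|Wf_k+o_k-\nu_k|^2.$$

*Proof.* Let $Q(W)=n^{-1}\sum_k\omega_k|Wf_k+o_k-\nu_k|^2$. The coefficients of this quadratic polynomial are averages of independent bounded variables. Hoeffding's inequality and the $\ell_1$-bound give $\sup_W|Q(W)-\mathbb EQ(W)|\lesssim t$. Also, $c\mathcal R\le\mathbb EQ\le\mathcal R$. The entries of $n^{-1}\sum_k\omega_k(\bar x_k-\pi(\nu_k))f_k^\top$ are centered and thus $O(t)$. So (4) gives $Q(\hat W)\lesssim Q(W)+t$ for every feasible $W$. ∎

### 5.3 Proof of Theorem 1

**Predicting a pair.** Fix $T=\{i,j\}$ and solve (7). Let $\mathcal F=\sigma(\mathbf H,\mathbf X_D)$, so that the solution is $\mathcal F$-measurable. When $X_j=0$, item $i$ has the log-odds $\nu_i=H_i+S_{iD}\bar X_D$. By Lemma 1, each of its coordinates equals
$$\gamma_a+v_a^\top\theta_D+(S_{aD}-v_a^\top S_{DD})\bar X_D-v_a^\top S_{DT}\bar X_T.$$
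The last term is $O(d^{-1/2})$, and the other coefficients have $\ell_1$-norm $O(1)$. As features, take $1$, $\bar X_D$, and the respondent's clipped row of $\hat\Theta$. By Lemma 4 and $|v_a|^2\lesssim1/d$, these coefficients predict $\nu_i$ with average squared error $O(\tau^2+\rho\tau)$.

Assign each respondent to training or evaluation by a fair coin. Apply Lemma 5 conditionally on $\mathcal F$, with $o_k=0$ and with $\omega_k=1$ for the training respondents who have $X_j=0$. Do the same with $i$ and $j$ exchanged. The clipped predictions have errors $\zeta=\nu-\hat\nu$ with

$$\hat{\mathbb E}(|\zeta_i|^2+|\zeta_j|^2)\lesssim\psi:=\tau^2+\rho\tau+t, \tag{8}$$

where the average includes the evaluation respondents.

**Estimating its interaction.** Let all parameters that involve outcome $0$ be zero. Summing over the evaluation respondents, put
$$N_{\alpha\beta}=\frac1n\sum_k\mathbf 1[X_i^{(k)}=\alpha,X_j^{(k)}=\beta]\,e^{-\hat\nu^{(k)}_{i\alpha}-\hat\nu^{(k)}_{j\beta}},\qquad\hat S_{ij}(\alpha,\beta)=\log\frac{N_{\alpha\beta}N_{00}}{N_{\alpha0}N_{0\beta}}.$$
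Condition on $\mathcal F$, the coins, and the training answers. The predictions are then fixed, and the evaluation pairs are independent.

Let $w_k=P(X_i^{(k)}=X_j^{(k)}=0\mid\mathcal F)\ge c$. W.h.p. at least $n/4$ respondents are used for evaluation, so $\bar w=n^{-1}\sum_kw_k\ge c$. If $\mathbb Q$ averages over them with weights proportional to $w_k$, then $N_{\alpha\beta}$ has conditional mean
$$\bar w\,e^{S_{ij}(\alpha,\beta)}\,\mathbb Q[e^{\zeta_{i\alpha}}e^{\zeta_{j\beta}}]\ge c.$$
By Hoeffding's inequality, it deviates from this mean by $O(t)$. Therefore,
$$\hat S_{ij}(\alpha,\beta)-S_{ij}(\alpha,\beta)=\log\frac{\mathbb Q[e^{\zeta_{i\alpha}}e^{\zeta_{j\beta}}]}{\mathbb Q[e^{\zeta_{i\alpha}}]\,\mathbb Q[e^{\zeta_{j\beta}}]}+O(t).$$
All exponentials lie in $[c,C]$. So the logarithm is $O(|\operatorname{Cov}_{\mathbb Q}(e^{\zeta_{i\alpha}},e^{\zeta_{j\beta}})|)$, which is $O(\psi)$ by Cauchy–Schwarz and (8).

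Do this for all pairs. Then *threshold*: set to zero every group whose norm is at most the error bound $C\psi$. This removes all false edges, at most doubles the error bound, and keeps every edge whose norm exceeds twice the bound. Because the degree is bounded, each column now has $\ell_1$-error $O(\psi)$.

Run the procedure with $S^0=0$ and $\rho=B$, which gives $\psi\lesssim\tau$. Run it again on a new batch, with the result as $S^0$ and with $\rho=C\tau$. Now $\psi\lesssim\delta$, which proves (a). In particular,

$$\|(\hat S-S)\bar x\|_\infty\lesssim\delta\quad\text{for all }x. \tag{9}$$

**Estimating the traits.** On a new batch, solve (7) with $T=\emptyset$, $S^0=\hat S$, and $\rho=C\delta$. With $\varphi=\sqrt d\,\tau$, Lemma 4 gives

$$\|\hat M-\mathbf H\|_F\lesssim\sqrt n\,\varphi. \tag{10}$$

Let $K'$ be $\widehat{\operatorname{Cov}}$ of the rows of $\hat M$. By (10), the square roots of $u^\top K'u$ and $u^\top\widehat{\operatorname{Cov}}(H,H)u$ differ by $O(\varphi)$ for unit $u$. Together with Lemma 3(ii), this shows that $K'$ has accuracy $\varphi$.

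**Rounding.** If any symmetric $K'$ has accuracy $\varphi$, then the inequality $xy\le(x^2+y^2)/2$ gives
$$\tfrac12K-bI\preceq K'\preceq\tfrac32K+bI,\qquad b=C\varphi(1+\varphi).$$
Let $\hat K$ keep only the eigenvalues of $K'$ above $b$. Then $\|\hat K-K'\|\le b$, so $\hat K$ has accuracy $\varphi$. By the min–max principle, its rank is at most $r$, with equality if $\sigma>4b$. This proves (b). ∎

### 5.4 Predicting the Fields of Held-Out Items

Both parts of Theorem 2 need predictions whose errors have small higher moments.

**Lemma 6.** *Let Assumptions 1 and 2 hold and $|T|\le d/(2\eta\mu(\Delta+1))$. From a new batch, we can compute functions $\hat h_a$ of $X_{T^c}$ such that w.h.p. $\|\hat h_a-H_a\|_{L^p}\lesssim\sqrt\delta$ for all coordinates $a$ of $T$. The norm refers to a new respondent.*

*Proof.* Take $\hat S$, $\hat M$, $\hat K$, and $\varphi=\sqrt d\,\tau\ge1$ from Section 5.3. Let $\mathcal V$ be spanned by the range of $\hat K$ and the mean row of $\hat M$. It has dimension at most $r+1$.

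By (10) and Hoeffding's inequality, the mean row is within $O(\varphi)$ of $\mathbb EH$. By (3), unit vectors $u\perp\mathcal V$ have $\|u\|_K\lesssim\varphi$. Thus, the compression of $K$ to $\mathcal V^\perp$, which has rank at most $r$, has trace $O(\varphi^2)$. Assumption 2 and Minkowski's inequality in $L^{p/2}$ yield $\|\operatorname{dist}(H,\mathcal V)\|_{L^p}\lesssim\varphi$.

Let $D$ omit $T$ and its neighbors in the graph of $\hat S$. For a respondent, minimize $\sum_{l\in D}\ell(h_l+(\hat S\bar X)_l;X_l)$ over $h\in\mathcal V$, and clip the solution to obtain $\hat H_D$. This uses only $X_{T^c}$.

Let $A$ be the error of the fitted log-odds on $D$. Let $A^*$ be the error obtained when $h$ is the projection of $H$ onto $\mathcal V$. By (4),
$$c|A|^2\le2|A^*|^2+|\Pi e_D|\,(|A|+|A^*|),$$
where $\Pi$ projects onto $\{h_D:h\in\mathcal V\}$. Using (9), we get
$$|\hat H_D-H_D|\lesssim\operatorname{dist}(H,\mathcal V)+\varepsilon+|\Pi e_D|.$$
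By (5), the right side has $L^p$-norm $O(\varphi)$.

For $i\in T$, apply Lemma 5 with $f=(1,\hat H_D)$, $o=(\hat S\bar X)_i$, $\nu=\theta_i$, and $\omega=1$. Restrict the rows $(\gamma,v)$ to $|\gamma|\le C$ and $|v|^2\le2\mu/d$. The error in coordinate $a$ is
$$(\gamma+v^\top H_D-H_a)+v^\top(\hat H_D-H_D)+((\hat S-S)\bar X)_a.$$
For every feasible row, the last two terms have $L^p$-norm $O(\tau)=O(\sqrt\delta)$. By Lemma 1, the first term vanishes for some feasible row. So by Lemma 5, it has $L^2$-norm $O(\sqrt\delta)$ for the fitted row. It is affine in $H$, so Assumption 2 gives the same bound in $L^p$. Take $\hat h_a=\hat\gamma+\hat v^\top\hat H_D$. ∎

### 5.5 Proof of Theorem 2(a)

The idea is to estimate powers of the prediction error from conditionally independent groups of items, and so to cancel its Taylor expansion up to order $p$. Put $\delta_p=t+d^{-p/2}$ and fix a pair $\{i,j\}$.

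**Random folds.** Define $N_1=1$ and $N_{q+1}=1+qN_q$. Draw $p^2N_p$ *folds*, each consisting of $k_0\le C$ independent uniform items. Let $T$ consist of these items and the pair. Call the draw *good* if

- all these items are distinct,
- $T$ contains no edge other than possibly $\{i,j\}$, and
- every fold $D$ satisfies $V_D^\top V_D\succeq k_0I/(2d)$.

The first two conditions fail with probability $O(1/d)$. For a uniform item $l$, the matrix $dV_l^\top V_l$ has mean $I$ and Frobenius norm at most $\eta\mu$. By Chebyshev's inequality, a fold violates the third condition with probability at most $4\eta^2\mu^2/k_0$. So for large $k_0$, the draw is good with probability at least $3/4$.

Assume that it is good. The proof of Lemma 1 then expresses every $H_a$ as an affine function of $H_D$ for any fold $D$, with coefficients of $\ell_1$-norm $O(1)$.

**Prediction errors.** For $l\in T$, let $\nu_l=H_l+S_{lT^c}\bar X_{T^c}$. Let $\hat\nu_l$ be the clipped value of $\hat h_l+\hat S_{lT^c}\bar X_{T^c}$, with $\hat h$ from Lemma 6. Merge $i$ and $j$ into one item $\circ$, whose outcome $(\alpha,\beta)$ has the log-odds $\nu_{i\alpha}+\nu_{j\beta}+S_{ij}(\alpha,\beta)$. Define $\hat\nu_\circ$ in the same way from $\hat\nu_i,\hat\nu_j,\hat S_{ij}$.

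Given $\mathcal F=\sigma(H,X_{T^c})$, the merged item and the fold items are independent with log-odds $\nu$. Let $\zeta=\nu-\hat\nu$ and $\bar\zeta=\|\zeta\|_\infty$. Then $\bar\zeta\le5B$, and Lemma 6 gives
$$\mathbb E\bar\zeta^{\,p}\lesssim\delta^{p/2}\lesssim\delta_p.$$
For each outcome $\alpha$ of one of these items, including $\alpha=0$, put

$$U_{l\alpha}=\frac{\mathbf 1[X_l=\alpha]}{\pi_\alpha(\hat\nu_l)}-1,\qquad y_{l\alpha}=\mathbb E[U_{l\alpha}\mid\mathcal F]=\frac{e^{\zeta_{l\alpha}}}{\sum_\beta\pi_\beta(\hat\nu_l)e^{\zeta_{l\beta}}}-1. \tag{11}$$

Call the entries of $\bar X_{T^c}$, $\hat\nu_l$, and $\pi(\hat\nu_l)$ *covariates*. They are observable, bounded, and $\mathcal F$-measurable. The Taylor coefficients of $y_l$ in $\zeta_l$ at zero are polynomials in the covariates.

**Existence of nearly unbiased polynomials.** Call a variable *$q$-estimable* from a collection of folds if it equals $\mathbb E[P\mid\mathcal F]+O(\bar\zeta^{\,q})$ for a polynomial $P$ in the covariates and the $U_{l\alpha}$ of these folds. We require that the degree of $P$ is bounded in terms of $p$ and that its coefficients have $\ell_1$-norm $O(1)$. The coefficients may depend on the unknown model.

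We claim that for $q\le p$, every coordinate of $\zeta$ is $q$-estimable from any $N_q$ folds. For $q=1$, take $P=0$. For the step to $q+1$, select one fold $D$ and split the others into $q$ collections of size $N_q$.

We have $H_D=\hat\nu_D+\zeta_D-S_{DT^c}\bar X_{T^c}$. So every coordinate of $\zeta$ is affine in $\zeta_D$ and the covariates, with coefficients of $\ell_1$-norm $O(1)$. It therefore suffices to treat $l\in D$. By (11),
$$\zeta_{l\alpha}=y_{l\alpha}-y_{l0}-(\text{Taylor terms of degrees }2,\dots,q\text{ in }\zeta_l)+O(\bar\zeta^{\,q+1}).$$
Replace $y_{l\alpha}-y_{l0}$ by $U_{l\alpha}-U_{l0}$. In each Taylor monomial, replace the factors by their order-$q$ polynomials from different collections. Their conditional expectations multiply, and each monomial has at least two factors. The resulting error is thus $O(\bar\zeta^{\,q+1})$, which proves the claim.

Expanding (11) to degree $p-1$ in the same way shows that each $y_{\circ\alpha}$ is $p$-estimable from any $pN_p$ folds. Divide all folds into $p$ *panels* of this size. Let $P^*_{b\alpha}$ be the polynomial for $y_{\circ\alpha}$ on panel $b$, and let $q_0$ be the bound on its degree.

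**Learning the polynomials.** On a new batch, find a polynomial $\hat P_{b\alpha}$ on panel $b$, with the same degree and coefficient bounds, such that

$$|\hat{\mathbb E}[(U_{\circ\alpha}-\hat P_{b\alpha})F]|\le C\delta_p. \tag{12}$$

Here, $F$ ranges over the monomials of degree at most $pq_0+2$ in the covariates and the variables of the other panels. This is a linear program of polynomial size. By conditional independence,
$$\mathbb E[(U_{\circ\alpha}-P^*_{b\alpha})F]=O(\mathbb E\bar\zeta^{\,p}).$$
So by Hoeffding's inequality, $P^*_{b\alpha}$ is feasible w.h.p. Subtracting the two constraints gives $\hat{\mathbb E}[(\hat P_{b\alpha}-P^*_{b\alpha})F]=O(\delta_p)$ for all these $F$.

Let $f$ be a monomial of degree at most two in the covariates, and let $q<p$. Then

$$\hat{\mathbb E}\Big[f\prod_{b\le q}\hat P_{b\alpha_b}\Big]=\hat{\mathbb E}\Big[f\prod_{b\le q}P^*_{b\alpha_b}\Big]+O(\delta_p)=\mathbb E\Big[f\prod_{b\le q}y_{\circ\alpha_b}\Big]+O(\delta_p). \tag{13}$$

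For the first equality, exchange one factor at a time. The product of the remaining factors is a combination of monomials $F$ with coefficients of $\ell_1$-norm $O(1)$. The second equality follows from Hoeffding's inequality and the conditional independence of the panels.

**Recovering the parameters.** We have $1+y_{\circ\alpha}\ge c$, $y_{\circ\alpha}=O(\bar\zeta)$, and
$$\nu_{\circ\alpha}=\hat\nu_{\circ\alpha}+\log(1+y_{\circ\alpha})-\log(1+y_{\circ0}).$$
Hence, up to $O(\bar\zeta^{\,p})$, each entry of $\nu_\circ$ is a covariate plus a known polynomial of degree less than $p$ in $y_\circ$. Take expectations in the identity
$$S_{ij}(\alpha,\beta)=\nu_{\circ(\alpha,\beta)}-\nu_{\circ(\alpha,0)}-\nu_{\circ(0,\beta)}.$$
Then (13) estimates $S_{ij}$ with error $O(\delta_p)$.

Repeat for $C\log d$ independent draws of the folds, returning zero if a step is undefined. W.h.p. most draws are good, so the entrywise medians have error $O(\delta_p)$. Doing this for all pairs and thresholding gives $\tilde S$.

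Finally, $H_{i\alpha}=\nu_{\circ(\alpha,0)}-(\tilde S_{iT^c}\bar X_{T^c})_\alpha+O(\delta_p)$, and similarly for $j$. In products of two such expressions, terms of degree at least $p$ in $y_\circ$ are $O(\bar\zeta^{\,p})$. Thus, up to $O(\delta_p)$, the first and second moments of $(H_i,H_j)$ are known combinations of the moments in (13), with coefficients of $\ell_1$-norm $O(1)$. Forming covariances and taking medians gives $\tilde K$. ∎

### 5.6 Proof of Theorem 2(b)

If $n<d\log d$, then $\sqrt d\,\tau\le2\varepsilon$, and Theorem 1(b) suffices. So let $n\ge d\log d$, which implies $\varepsilon\le2$.

By part (a), the graph is known. Partition the items into $O(1)$ independent sets of the size allowed by Lemma 6. For $i$ in such a set $T$, let $\hat\theta_i$ be the clipped value of $\hat h_i+(\hat S\bar X)_i$. It depends only on $X_{T^c}$, and $\|\hat\theta_i-\theta_i\|_{L^4}\lesssim\sqrt\delta$. On a new batch, compute the *working responses*
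$$Y_i=\hat\theta_i+\hat\xi_i-(\hat S\bar X)_i,\qquad\hat\xi_i=g(\hat\theta_i;X_i).$$

We first show that they nearly follow a linear factor model:

$$Y=H+\xi+E,\qquad\|u^\top E\|_{L^2}\lesssim\varepsilon\ \text{ for all unit }u. \tag{14}$$

Given $(H,X_{T^c})$, the mean of $\hat\xi_{i\alpha}$ is
$$\chi_{i\alpha}=\frac{\pi_0(\theta_i)}{\pi_0(\hat\theta_i)}\big(e^{\theta_{i\alpha}-\hat\theta_{i\alpha}}-1\big)=\theta_{i\alpha}-\hat\theta_{i\alpha}+O(|\hat\theta_i-\theta_i|^2).$$
The remainder in (14) is
$$E_i=((S-\hat S)\bar X)_i+(\hat\theta_i-\theta_i+\chi_i)+(\hat\xi_i-\xi_i-\chi_i).$$
By (9) and the fourth-moment bound, the first two terms have $L^2$-norm $O(\delta)$ for each item. They contribute $O(\sqrt d\,\delta)=O(\varepsilon)$.

The third terms are $O(|\hat\theta_i-\theta_i|)$. Within each $T$, they are centered and independent given $(H,X_{T^c})$. Summing over the $O(1)$ sets, they contribute $O(\sqrt\delta)=O(\varepsilon)$. This proves (14).

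Next, let $\Omega=\operatorname{Cov}(\xi)$. If $i\ne j$ are not adjacent, then $\xi_j$ does not involve $X_i$, so $\Omega_{ij}=0$. Let $\hat\Omega$ agree with $\hat{\mathbb E}\hat\xi\hat\xi^\top$ on the diagonal groups and the edges, and let it vanish elsewhere. Its entrywise error is $O(\sqrt\delta+t)$, and each row has $O(1)$ such entries. Hence, $\|\hat\Omega-\Omega\|\lesssim\varepsilon$.

Put $A=\xi+E$, so that $|A|\lesssim\sqrt d$. By $\mathbb E[\xi\mid H]=0$, (5), and (14),
$$|u^\top\operatorname{Cov}(H,A)u|\lesssim\varepsilon\|u\|_K,\qquad\|\operatorname{Cov}(A)-\Omega\|\lesssim\varepsilon,\qquad\|\operatorname{Cov}(A)\|\lesssim1.$$
Expand $K'=\widehat{\operatorname{Cov}}(Y,Y)-\hat\Omega$ using $Y=H+A$. Apply Lemma 3(ii) to the terms that contain $H$, and Lemma 3(i) to $\widehat{\operatorname{Cov}}(A,A)$. It follows that $K'$ has accuracy $\varepsilon$. Rounding as in Section 5.3 completes the proof. ∎

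### 5.7 Proof of Corollary 2

In Model (1), $Z$ given $X$ has the law $N(R\bar X,I)$. Thus, (2) holds with
$$H=\tfrac12\operatorname{diag}(S^\star)+L^\star\bar X+G,$$
where $G\sim N(0,L^\star)$ is independent of $X$. This gives the formula for $K$. Its range is that of $L^\star$, and $K\succeq L^\star$ gives $\sigma\ge\sigma_{\min}$.

Since $L^\star_{aa}\le B\mu/(4d)$, the event $\|H\|_\infty\le3B/4$ fails with probability at most $2me^{-d/(8\mu)}\le e^{-\sqrt d}$. Conditioning on it preserves (2) and enforces Assumption 1. It changes the covariances of $(H,\bar X)$ by less than any fixed inverse power of $d$. Under Assumption 2, Cauchy–Schwarz shows that every linear form in $H$ keeps at least a quarter of its variance. So Assumption 2 persists with $8\kappa$.

We may discard all but polynomially many respondents without changing the order of any bound. The original and conditioned samples can then be coupled to agree w.h.p. Hence, both theorems transfer.

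For the last claim, work in the conditioned model, and let $\Sigma=\operatorname{Cov}(\bar X)$ and $\hat\Sigma=\widehat{\operatorname{Cov}}(\bar X,\bar X)$. The definition of $g$ gives $\operatorname{Cov}(\xi,\bar X)=I$. With (5) and Cauchy–Schwarz, this implies $\Sigma\succeq cI$. For $n\ge Cd\log d$, Lemma 3(i) applied to $\Sigma^{-1/2}\bar X$ gives $\hat\Sigma\succeq\Sigma/2$. Define
$$\hat L=(\widehat{\operatorname{Cov}}(Y,\bar X)-I)\hat\Sigma^{-1}.$$
By (14),
$$\hat L-L^\star=\big[(\widehat{\operatorname{Cov}}(G+\xi+E,\bar X)-I)\Sigma^{-1/2}\big]\,\Sigma^{1/2}\hat\Sigma^{-1}.$$
Since $\operatorname{Cov}(G,\bar X)$ is negligible, (14) and Lemma 3(i) bound the bracket by $O(\varepsilon)$. The remaining factor has norm $O(1)$. ∎

### 5.8 Proof of Theorem 3

**Edges.** We follow the Fano argument of [Santhanam and Wainwright, 2012]. Let $H=0$ and place a single edge of weight $s_0$ on one of $\lfloor d/2\rfloor$ disjoint pairs. Each model tilts the uniform law by $s_0$ times a $\{0,1\}$-valued statistic. Its Kullback–Leibler divergence from the uniform law is therefore at most $s_0^2/8$. Fano's inequality gives
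$$ns_0^2/8+\log2\ge\tfrac23\log\lfloor d/2\rfloor.$$

**Rare traits.** Let $S=0$ and $H=Z\mathbf 1$, where $Z$ is Bernoulli with mean $q\le1/2$ and $q(1-q)d=\sigma_0$. The sample has total variation distance at most $nq\le2n\sigma_0/d$ from a sample with $H=0$. Distinguishing rank one from rank zero requires a distance of at least $1/3$, so $n\ge d/(6\sigma_0)$.

**Weak traits.** We use the second-moment method, as is standard for spiked covariance models. Let $S=0$ and $H=\sqrt{\sigma_0/d}\,Zv$, where $Z$ is a uniform sign and $v\in\{\pm1\}^d$. Then $\sigma=\sigma_0$ and $\kappa=1$.

Put $b=\tanh(\tfrac12\sqrt{\sigma_0/d})$. Under $H=0$, the product of the one-sample likelihood ratios for $v$ and $v'$ has mean
$$\mathbb E_{Z,Z'}\prod_i(1+ZZ'b^2v_iv_i')\le\cosh(b^2v^\top v')\le e^{b^4(v^\top v')^2/2}.$$
Draw $v$ and $v'$ uniformly, so that $v^\top v'$ is a sum of $d$ independent signs. If $n\le d/\sigma_0^2$, then $nb^4d\le1/16$. The $\chi^2$-divergence of the mixture from the null sample therefore satisfies
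$$1+\chi^2\le\mathbb Ee^{nb^4(v^\top v')^2/2}\le(1-nb^4d)^{-1/2}<1.04.$$
The total variation distance is then below $0.1$, which rules out rank recovery. ∎

## 6 Conclusion

Direct interactions and latent traits can be separated without a parametric model for the tested population, provided that the log-odds and the degree are bounded and the loadings are incoherent. In the signal ranges of Corollary 1, order $(1+s^{-2}+d/\sigma+d/\sigma^2)\log d$ respondents suffice.

Three questions remain open. The logarithm in the two rank terms may be unnecessary. We do not know whether weak traits can be counted at the same rate without a moment bound. Finally, for $\sigma$ below order $d^{-1/2}$, our upper and lower bounds differ by a factor of order $d\log d$.

## References

[Besag, 1975] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24(3), 1975.

[Bonhomme *et al.*, 2024] S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint, 2024.

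[Candès and Tao, 2007] E. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35(6), 2007.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4), 2012.

[Chen and Li, 2022] Y. Chen and X. Li. Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109(3), 2022.

[Chen *et al.*, 2016] Y. Chen, X. Li, J. Liu, and Z. Ying. A fused latent and graphical model for multivariate binary data. arXiv:1606.08925, 2016.

[Liu *et al.*, 2018] L. T. Liu, E. Dobriban, and A. Singer. ePCA: High dimensional exponential family PCA. *The Annals of Applied Statistics*, 12(4), 2018.

[Miao *et al.*, 2018] W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

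[Negahban and Wainwright, 2011] S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39(2), 2011.

[Nelder and Wedderburn, 1972] J. A. Nelder and R. W. M. Wedderburn. Generalized linear models. *Journal of the Royal Statistical Society A*, 135(3), 1972.

[Nussbaum and Giesen, 2019] F. Nussbaum and J. Giesen. Ising models with latent conditional Gaussian variables. In *Algorithmic Learning Theory*, 2019.

[Nussbaum and Giesen, 2020] F. Nussbaum and J. Giesen. Disentangling direct and indirect interactions in polytomous item response theory models. In *IJCAI*, 2020.

[Ouyang *et al.*, 2026] J. Ouyang, C. Cui, Y. Chen, K. M. Tan, and G. Xu. Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305, 2026.

[Santhanam and Wainwright, 2012] N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58(7), 2012.

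[Shah *et al.*, 2022] A. Shah, R. Dwivedi, D. Shah, and G. W. Wornell. On counterfactual inference with unobserved confounding. arXiv:2211.08209, 2022.

[Taeb *et al.*, 2020] A. Taeb, P. Shah, and V. Chandrasekaran. Learning exponential family graphical models with latent variables using regularized conditional likelihood. arXiv preprint, 2020.

[Tchetgen Tchetgen *et al.*, 2010] E. J. Tchetgen Tchetgen, J. M. Robins, and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97(1), 2010.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[Vuffray *et al.*, 2016] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems*, 2016.
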